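# Robust Mean-Field Reinforcement Learning from Scalar Costs: An Additive Law in Horizon and Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a team of cooperative agents with linear dynamics and quadratic costs that must learn a robust controller while observing one number per episode. Zaman, Laurière, Koppel and Başar cast this problem as a zero-sum Mean-Field Type Game (MFTG) and proposed a receding-horizon algorithm for its Nash gains. Their guarantee deteriorates exponentially with the horizon $T$. Under their solvability condition, with its margin made explicit, we learn all Nash gains to accuracy $\epsilon$, with probability $1-\delta$, from
$$O\big(T^2\log(T/\delta)+\epsilon^{-2}\log(1/\delta)\big)$$
noisy rollout costs. The coefficient of $\epsilon^{-2}$ does not depend on the horizon, and the worst-case cost of the learned controller is within $\epsilon^2$ of optimal at every population size. We also prove that every learner needs $\Omega(T^2/\log T+\epsilon^{-2}\log(1/\delta))$ rollouts. Our algorithm destabilizes the simulated system on purpose, and we show that every learner with subexponential sample complexity must do so.

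## 1. Introduction

Controllers for large populations are often tuned in a simulator and then exposed to disturbances that the simulator did not describe. Robust control accounts for these disturbances by assigning them to an adversary. In the Linear-Quadratic (LQ) case the result is a zero-sum MFTG, which is a benchmark for robust multi-agent Reinforcement Learning (RL).

Zaman et al. (2024a) study how to learn its equilibrium from costs alone. Their Receding-horizon Gradient Descent Ascent (RGDA) algorithm solves one stage at a time, backwards. Their main theorem bounds the error in the Nash gains by a constant times the stage errors. That constant is exponential in $T$, so the bound amounts to $e^{O(T)}\epsilon^{-2}\log(1/\epsilon)$ evaluations of the expected cost. The exponential reflects a real obstruction: the Riccati recursion of the game can multiply an error by a fixed factor at every step. We show that the sample complexity is nevertheless $T^2+\epsilon^{-2}$, up to logarithms in the first term.

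Section 2 describes the $N$-agent problem. Section 3 reduces it to two LQ games and shows that it suffices to know the parameters of stage $t$ to an accuracy that is geometric in $t$ (Theorem 2). Section 4 reaches this accuracy (Theorems 3 and 4) by exploiting the indefinite sign of the cost in two ways. First, we construct stabilizing gains under which the stage costs nearly vanish, so that the variance of a rollout does not grow with $T$. Second, we amplify the state and tune one input until the positive and negative costs cancel. Near that point the noise is small compared with the signal, and bisection converges geometrically. Section 5 gives the lower bounds (Theorem 5). Proofs are in the Supplementary Materials.

**Literature Review:** The game approach to robust control is developed in Başar and Bernhard (2008), and LQ zero-sum MFTGs in Carmona et al. (2021). The exact finite-population decomposition that we use appears in Baharloo et al. (2020). Cost-only learning of LQ regulators is analyzed in Fazel et al. (2018) and Malik et al. (2019).

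Receding-horizon policy gradient for the regulator is due to Zhang and Başar (2023), and Zaman et al. (2024b) extend it to general-sum MFTGs. Neshaei Moghaddam et al. (2025) remove its exponential error accumulation for the regulator, using the nonexpansiveness of the Riccati map. This property fails for games.

For finite-horizon zero-sum LQ games, Zhang et al. (2021) give the first sample complexity bound, and Wu et al. (2023) reach value gap $\Delta$ with $\tilde O(\Delta^{-2})$ samples. These two works allow a general disturbance matrix. They use state observations and a feasible initial controller, and their constants depend on the horizon. In the present model, Theorem 4 gives $O(T^2\log T+\Delta^{-1})$ at fixed confidence. Han and Ji (2026) prove local convergence of policy iteration for continuous-time mean-field $H_\infty$ control from state and input data.

Several of our tools have precedents. Large states speed up identification when they are observed (Faradonbeh et al., 2018; Sarkar and Rakhlin, 2019; Chen and Hazan, 2021). Noise that vanishes near a special action gives fast rates in bandits (Lumbreras and Tomamichel, 2024). Noisy bisection is classical; see Karp and Kleinberg (2007). Our $T^2$ lower bound adapts the corruption method of communication complexity (Razborov, 1992) to convex sets. Geometric partitions are also used for query lower bounds by Goyal et al. (2014).

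## 2. Formulation

Let $N\ge2$ and $T\ge2$. Agent $i$ has state $x^i_t\in\mathbb R^m$, control $u^{1,i}_t\in\mathbb R^p$ and adversarial disturbance $u^{2,i}_t\in\mathbb R^m$. Their population averages are $\bar x_t,\bar u^1_t,\bar u^2_t$. The dynamics are
$$x^i_{t+1}=A_tx^i_t+\bar A_t\bar x_t+B_tu^{1,i}_t+\bar B_t\bar u^1_t+u^{2,i}_t+\omega^i_t+\bar\omega_t,\qquad x_0^i=\omega^{0,i}+\bar\omega^0. \tag{1}$$
The noises $\omega^i_t,\bar\omega_t,\omega^{0,i},\bar\omega^0$ are independent centered Gaussians with covariances $\Sigma,\bar\Sigma,\Sigma^0,\bar\Sigma^0$.

Put $y^i_t=x^i_t-\bar x_t$ and $z_t=\bar x_t$. At attenuation level $\gamma>0$, the realized cost of agent $i$ from time $\tau$ is
$$Z^i_\tau=\sum_{t=\tau}^{T}\big(\|y^i_t\|^2_{Q_t}+\|z_t\|^2_{\bar Q_t}\big)+\sum_{t=\tau}^{T-1}\Big(\|u^{1,i}_t-\bar u^1_t\|^2+\|\bar u^1_t\|^2-\gamma^2\|u^{2,i}_t-\bar u^2_t\|^2-\gamma^2\|\bar u^2_t\|^2\Big). \tag{2}$$
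The team minimizes, and the adversary maximizes, $J^\gamma_N(u^1,u^2)=N^{-1}\sum_i\mathbb EZ^i_0$. The inputs of agent $i$ are square-integrable functions of $(x^i_t,\bar x_t)$.

Equation (1) matches the closed-loop and Riccati equations of Zaman et al. (2024a). Their first display of the dynamics contains an additional term $\bar u^2_t$. Including it amounts to rescaling $\bar u^2_t$ and replacing $\gamma$ by $\gamma/2$ in the game for $z$, which changes only constants below.

## 3. Robust Mean-Field Control

**Two zero-sum games:** Let $\tilde A_t=A_t+\bar A_t$ and $\tilde B_t=B_t+\bar B_t$. Under linear policies $u^{j,i}_t=K^j_ty^i_t+L^j_tz_t$,
$$y^i_{t+1}=(A_t+B_tK^1_t+K^2_t)y^i_t+w^i_t,\qquad z_{t+1}=(\tilde A_t+\tilde B_tL^1_t+L^2_t)z_t+\bar w_t. \tag{3}$$
The noises $w^i_t$ and $\bar w_t$ are independent, with covariances $(1-1/N)\Sigma$ and $\bar\Sigma+\Sigma/N$. We call these two systems the *channels*.

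For the first channel, set $M_T=Q_T$ and
$$\begin{gathered}\Xi_t=(M_{t+1}^{-1}+B_tB_t^\top-\gamma^{-2}I)^{-1},\qquad M_t=Q_t+A_t^\top\Xi_tA_t,\\ K^{1*}_t=-B_t^\top\Xi_tA_t,\qquad K^{2*}_t=\gamma^{-2}\Xi_tA_t.\end{gathered} \tag{4}$$
Define $\bar M_t$ and $L^{j*}_t$ in the same way from $(\tilde A_t,\tilde B_t,\bar Q_t)$. If $M_t,\bar M_t\prec\gamma^2I$ for $t\ge1$, these are the Nash gains (Başar and Bernhard, 2008, Theorem 3.2). This is the solvability condition of Zaman et al. (2024a). To compare different horizons, we name its margin.

**Definition 1.** For $0<\mu\le1$, the class $\mathcal M_T(\gamma,\mu)$ consists of the models such that:

- the matrices $A_t,B_t,Q_t,\tilde A_t,\tilde B_t,\bar Q_t$ and the four covariances have operator norm at most $1/\mu$;
- $Q_t,\bar Q_t\succeq\mu I$ for all $t$;
- $M_t,\bar M_t\preceq(\gamma^2-\mu)I$ for $1\le t\le T$.

Every model with positive definite state weights that satisfies the solvability condition belongs to such a class. Throughout, *constants* depend only on $(m,p,\gamma,\mu)$. The constants $c,C>0$ may change from line to line.

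The parameters of a channel at stage $t$ are $\Theta_t=(A_t,B_t,Q_t)$, except that $\Theta_0=(A_0,B_0)$ and $\Theta_T=Q_T$. An estimate is *$\eta$-accurate* if each of its matrices has error at most $\eta$ in operator norm. Estimates of symmetric matrices are always symmetrized.

**Theorem 2.** *There are constants $\kappa\ge2$, $c_0$ and $C_0$ with the following property. Let $\eta\le c_0$, and suppose that $\hat\Theta_t$ is $\eta\kappa^{-t}$-accurate for every $t$, in both channels. Then the gains obtained by inserting the estimates in (4) are well defined, and those at time $t$ are within $C_0\eta\kappa^{-t}$ of the Nash gains. The controller $\hat u^{1,i}_t=\hat K^1_ty^i_t+\hat L^1_tz_t$ satisfies*
$$\sup_{u^2}J^\gamma_N(\hat u^1,u^2)\le\inf_{u^1}\sup_{u^2}J^\gamma_N(u^1,u^2)+(C_0\eta)^2 .$$

Section 5 shows that exponentially high accuracy at the late stages is necessary in general.

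## 4. Reinforcement Learning for Robust Mean-Field Control

The learner knows $T,m,p,\gamma,\mu$. In one *rollout* it chooses a starting time $\tau<T$ and the gains of both players from $\tau$ onwards. The states $y^1_\tau,z_\tau$ are drawn independently from $\mathcal N(0,I)$ and evolve by (3) with fresh noise. The learner observes only $Z^1_\tau$. This is the receding-horizon experiment of Zaman et al. (2024a), with one realized cost in place of its expectation.

We describe the method for one channel, written as $x_{s+1}=A_sx_s+B_su_s+v_s+w_s$ with $w_s\sim\mathcal N(0,\Sigma_w)$. A gain $G_s=(G^1_s;G^2_s)\in\mathbb R^{(p+m)\times m}$ sets $u_s=G^1_sx_s$ and $v_s=G^2_sx_s$. Its closed-loop, stage-cost and value matrices are
$$F_s=A_s+B_sG^1_s+G^2_s,\quad S_s=Q_s+G_s^{1\top}G^1_s-\gamma^2G_s^{2\top}G^2_s,\quad P_s=S_s+F_s^\top P_{s+1}F_s,$$
with $P_T=S_T=Q_T$. The channel contributes $\sum_{s=\tau}^Tx_s^\top S_sx_s$ to the observed cost. The mean of this contribution is
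$$\operatorname{Tr}P_\tau+\sum_{s=\tau+1}^T\operatorname{Tr}(P_s\Sigma_w). \tag{5}$$

**Silent gains:** Given estimates $\hat\Theta_s$, put $X_T=\hat Q_T$. For $s=T-1,\dots,1$, define
$$\begin{gathered}G^{\circ1}_s=-(I+\hat B_s^\top X_{s+1}\hat B_s)^{-1}\hat B_s^\top X_{s+1}\hat A_s,\qquad \hat F_s=\hat A_s+\hat B_sG_s^{\circ1},\\ R_s=\hat Q_s+G_s^{\circ1\top}G_s^{\circ1},\qquad X_s=R_s+\hat F_s^\top X_{s+1}\hat F_s,\qquad G^{\circ2}_s=-\gamma^{-1}U_sR_s^{1/2}.\end{gathered} \tag{6}$$
Here $U_s$ is the orthogonal factor in a polar decomposition of $X_{s+1}\hat F_sR_s^{-1/2}$. We call $G^\circ_s$ *silent* because its stage-cost matrix is $Q_s-\hat Q_s$. The choice of $U_s$ will make these gains stabilizing.

The *probe tail* from time $s$ uses $(G_s^{\circ1};0)$ at time $s$ and silent gains afterwards. Let $W_s$ be its value matrix, with $W_T=Q_T$. For fixed $t<T$, let $P(G)$ be the value matrix at time $t$ of the gain $G$ followed by the probe tail from $t+1$. For $t=T$, put $P(G)=Q_T$.

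**Direct measurement:** Let $\alpha=\sqrt\mu/(2\gamma)$. The *stencil* of a Euclidean space with standard basis $(b_i)$ consists of $0$, the points $\pm\alpha b_i$, and the points $\alpha(b_i+b_j)$ with $i<j$. The coefficients of a quadratic polynomial are fixed linear functions of its values on the stencil. With $W=W_{t+1}$,
$$\operatorname{Tr}P(G)=\operatorname{Tr}Q_t+\|G^1\|_F^2-\gamma^2\|G^2\|_F^2+\operatorname{Tr}\big[(A_t+B_tG^1+G^2)^\top W(A_t+B_tG^1+G^2)\big]. \tag{7}$$
The nonconstant coefficients involving $G^2$ give $W$, $WA_t$ and $WB_t$. Then
$$A_t=W^{-1}(WA_t),\qquad B_t=W^{-1}(WB_t),\qquad Q_t=P(0)-A_t^\top WA_t. \tag{8}$$

A direct measurement estimates (7), up to an additive constant, by median-of-means at each stencil point, using rollouts started at $t$. If $t\ge1$, it obtains $P(0)$ by running the same experiment at $t-1$, followed by the gain $0$ and the probe tail. In that experiment $P(0)$ plays the role of $W$. For $t=T$, only the experiment at $T-1$ is needed. The other channel uses zero gains up to time $t$ and silent gains afterwards.

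**Balance measurement:** Let $2\le t\le T$. Let $e\in\mathbb R^m$ and $f\in\mathbb R^p$ be the first basis vectors, and let $\rho$ be a large constant. For $a=(a_0,a_1)\in\mathbb R\times\mathbb R^m$, use the gains
$$G_s=(0;\ \rho ee^\top-\hat A_s)\quad(s\le t-2),\qquad G_{t-1}=(a_0fe^\top;\ a_1e^\top-\hat A_{t-1}). \tag{9}$$
If $t<T$, follow them by $G$ and the probe tail. The other channel uses gain $0$ at time $0$ and silent gains afterwards.

Let $Y(G,a)$ be the cost of a rollout with these gains started at time $0$, minus the cost of a rollout started at $t-1$ with the same $G$ and with $a=0$. A balance measurement locates zeros of $a\mapsto\mathbb EY(G,a)$ by bisection, for a constant number of gains $G$ and lines through the origin. It then computes $\Theta_t$ from these zeros by the formulas (15), (16) and (8).

> **Algorithm 1: Amplify-and-Balance**
>
> 1. Set $\xi=c_1/\sqrt T$ and $\eta_t=c_2\epsilon\kappa^{-t}$, for small constants $c_1,c_2$.
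> 2. For $t=T,\dots,1$: in both channels, measure $\Theta_t$ directly to accuracy $\xi$, and perform step $t$ of (6). Keep these silent gains from now on.
> 3. For $t=0,1$: in both channels, measure $\Theta_t$ directly to accuracy $\eta_t$.
> 4. For $t=2,\dots,T$: in both channels, perform a balance measurement of $\Theta_t$, using the estimates from Steps 3 and 4 in (9).
> 5. Return the gains (4) computed from the estimates of Steps 3 and 4.
>
> Abort if an operation is undefined or a gain has norm greater than $D$.

**Algorithm analysis:** We first bound the cost of one stage, and then the total.

**Theorem 3.** *There are constants $\rho,c_1,C_1,D$ such that the following hold for $0<\delta'\le1/2$, using only gains of norm at most $D$.*

*(a) Let $0\le t\le T$ and $\eta\le c_1$. Suppose that the silent gains after time $t$ come from $\xi$-accurate estimates. With probability at least $1-\delta'$, a direct measurement returns an $\eta$-accurate estimate of $\Theta_t$ from $C_1\eta^{-2}\log(1/\delta')$ rollouts.*

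*(b) Let $2\le t\le T$ and $\eta_s=\eta_0\kappa^{-s}$, with $\eta_0\le c_1$. Suppose that all silent gains come from $\xi$-accurate estimates, and that $\hat\Theta_s$ is $\eta_s$-accurate for $s<t$. With probability at least $1-\delta'$, a balance measurement returns an $\eta_t$-accurate estimate of $\Theta_t$ (a $C_1\eta_T$-accurate one if $t=T$). It uses at most*
$$C_1\big[\ell_t\log(\ell_t/\delta')+4^{-t}\eta_0^{-2}\log(1/\delta')\big]$$
*rollouts, where $\ell_t=1+\log(1/\eta_t)$.*

Thus the part of the cost proportional to $\eta_0^{-2}$ decreases geometrically in $t$, although the accuracy improves geometrically. Summing over stages gives our main result.

**Theorem 4.** *Let $0<\epsilon\le1$ and $0<\delta\le1/2$. For every $N\ge2$ and every model in $\mathcal M_T(\gamma,\mu)$, Algorithm 1 uses at most*
$$C\big(T^2\log(T/\delta)+\epsilon^{-2}\log(1/\delta)\big)$$
*rollouts. With probability at least $1-\delta$,*
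$$\|\hat K^j_t-K^{j*}_t\|\le2^{-t}\epsilon,\qquad\|\hat L^j_t-L^{j*}_t\|\le2^{-t}\epsilon\qquad(j=1,2;\ 0\le t<T),$$
*and*
$$\sup_{u^2}J^\gamma_N(\hat u^1,u^2)\le\inf_{u^1}\sup_{u^2}J^\gamma_N(u^1,u^2)+\epsilon^2 .$$

No stabilizing or feasible initial controller is needed. The radius $D$ is independent of $T,N,\epsilon,\delta$, although it is generally larger than the Nash gains. The algorithm sees only costs, as RGDA does, but it uses them to reconstruct the model.

The proof uses only means and upper bounds on variances. It therefore also applies when exact expected costs are returned. In that case (7) can be interpolated exactly, so the statistical question concerns realized costs.

## 5. Lower Bounds

Take $\gamma=1$, all covariances equal to $I$, $\tilde A_t=0$, $\tilde B_t=0$ and $\bar Q_t=I/2$. In the first channel take
$$A_0=ee^\top,\quad B_0=ef^\top,\quad Q_0=I/10,\qquad A_t=I/4,\quad B_t=0,\quad Q_t=\theta_tI\quad(t\ge1). \tag{10}$$
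For $t\ge1$ the matrix $M_t$ is a multiple of $I$, which we identify with a scalar. Then (4) becomes
$$M_T=\theta_T,\qquad M_t=\theta_t+\varphi(M_{t+1}),\qquad\varphi(x)=\frac{x}{16(1-x)},\qquad K_0^{1*}=-M_1fe^\top. \tag{11}$$
The *reference model* has $\theta^\circ=(7/16,\dots,7/16,7/8)$, so that $M_t=7/8$ for all $t\ge1$.

This model shows that receding-horizon errors can grow exponentially. Let $m=p=1$, perturb $K^1_{T-1}$ by $2^{-T}$, and solve all earlier stages exactly. The value at $T-1$ increases by $4^{-T}$. Since $\varphi$ is convex and $\varphi'(7/8)=4$, either some stage loses strict concavity or the gain at time $0$ is wrong by at least $1/16$.

**Theorem 5.** *Let $\mu\le1/10$, $\epsilon\le1/5000$ and $\delta\le1/30$. Consider any adaptive randomized learner that uses $n$ rollouts, with gains of any size. Suppose that, on every model in $\mathcal M_T(1,\mu)$, it estimates $K^{1*}_0$ within $\epsilon$ with probability at least $1-\delta$. Then:*

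*(a) $n\ge\log(1/(4\delta))/(9\epsilon^2)$.*

*(b) $n\ge T^2/\big(240\log(2m(T+1))\big)$ for $T\ge T_0$, where $T_0$ is an absolute constant.*

*(c) On the reference model, the sum of $\mathbb E\|y^1_{T-1}\|^2$ over the rollouts is at least $9^T\log(1/(4\delta))$.*

Parts (a) and (b) match the accuracy term of Theorem 4 up to a constant, and its horizon term up to logarithms. By part (c), a learner either uses exponentially many rollouts or generates exponentially large states in mean square.

## 6. Conclusion

For fixed dimensions and margin, the Nash gains of the robust LQ mean-field problem can be learned from $\tilde O(T^2)+O(\epsilon^{-2})$ scalar costs, and both terms are necessary in the worst case. This replaces an exponential dependence on the horizon by an additive quadratic one. The exploration is destabilizing and is intended for a simulator.

A factor $\log^2T$ remains between the bounds at fixed confidence. We have not optimized the dependence on the dimensions or on $\mu$. The method uses restarts and a disturbance that enters every state coordinate, as in Zaman et al. (2024a). Removing either feature is open.

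# Supplementary Materials

## Proof of Theorem 2

Let $\mathcal X=\{X:\frac\mu2I\preceq X\preceq(\gamma^2-\frac\mu2)I\}$. For $X\in\mathcal X$, put $\psi(X)=(X^{-1}-\gamma^{-2}I)^{-1}\succeq X$ and
$$\mathcal R_t(K,X)=Q_t+K^\top K+(A_t+B_tK)^\top\psi(X)(A_t+B_tK).$$
Completing squares gives $\max_v\{\|x+v\|_X^2-\gamma^2\|v\|^2\}=\|x\|^2_{\psi(X)}$ and
$$\mathcal R_t(K,M_{t+1})=M_t+(K-K_t^{1*})^\top\big(I+B_t^\top\psi(M_{t+1})B_t\big)(K-K_t^{1*}). \tag{12}$$

The maps in (4) are smooth in $(\Theta_t,M_{t+1})$. They are therefore uniformly Lipschitz for bounded $\Theta_t$ and $M_{t+1}\in\mathcal X$. The same holds for $X\mapsto\mathcal R_t(K,X)$ when $\|K-K^{1*}_t\|\le1$. Let $L\ge1$ bound these Lipschitz constants and the norm of the middle factor in (12). Set $\kappa=2L$ and $\eta_t=\eta\kappa^{-t}$.

We have $\|\hat M_T-M_T\|\le\eta_T$. Suppose that $\|\hat M_{t+1}-M_{t+1}\|\le2L\eta_{t+1}=\eta_t$. For small $c_0$ this gives $\hat M_{t+1}\in\mathcal X$. The errors in the gains at time $t$, and in $\hat M_t$ if $t\ge1$, are then at most $L(\eta_t+\eta_t)=2L\eta_t$. The first claim follows by induction.

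Next let $V_T=Q_T$ and $V_t=\mathcal R_t(\hat K^1_t,V_{t+1})$. By (12), as long as $V_{t+1}\in\mathcal X$,
$$\|V_t-M_t\|\le L\big(\|V_{t+1}-M_{t+1}\|+4L^2\eta_t^2\big).$$
For small $c_0$, induction gives $\|V_t-M_t\|\le8L^3\eta_t^2$ for all $t$, and $V_t\in\mathcal X$ for $t\ge1$. Define $\bar V_t$ likewise.

Under $\hat u^1$, apply the maximum formula to each $y^i$ and to $z$, take expectations, and telescope. For every $u^2$ this bounds $J^\gamma_N(\hat u^1,u^2)$ by
$$\begin{aligned}\mathcal J(V,\bar V)={}&\Big(1-\frac1N\Big)\Big[\operatorname{Tr}(V_0\Sigma^0)+\sum_{t=1}^T\operatorname{Tr}(V_t\Sigma)\Big]\\&+\operatorname{Tr}\big(\bar V_0(\bar\Sigma^0+\Sigma^0/N)\big)+\sum_{t=1}^T\operatorname{Tr}\big(\bar V_t(\bar\Sigma+\Sigma/N)\big).\end{aligned}$$

Conversely, for $v=K^{2*}_tx$ and every $u$, the one-step saddle inequality reads
$$\|x\|_{Q_t}^2+\|u\|^2-\gamma^2\|v\|^2+\|A_tx+B_tu+v\|^2_{M_{t+1}}\ge\|x\|_{M_t}^2 .$$
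Telescoping shows that the Nash disturbance forces $J_N^\gamma\ge\mathcal J(M,\bar M)$ against every $u^1$. Finally, $\mathcal J(V,\bar V)-\mathcal J(M,\bar M)\le C\sum_t\eta_t^2\le C\eta^2$. ∎

## Proof of Theorem 3

We begin with the properties of the silent gains.

**Lemma 6.** *Let $c_1$ be small, and let the estimates in (6) be $\xi$-accurate at all times $s\ge s_0$, where $s_0\ge1$.*

*(i) For $s\ge s_0$ the silent gains are well defined and bounded by a constant, and $\frac\mu2I\preceq W_s\preceq(\gamma^2-\frac\mu4)I$.*

*(ii) Suppose that a channel uses these gains at all but at most four stages of a rollout, and gains bounded by a constant at the remaining stages. Then $\|F_{k-1}\cdots F_s\|\le C\vartheta^{k-s}$ for a constant $\vartheta<1$. The value matrices of the channel and the variance of its cost are bounded by $C$.*

*Proof.* Put $\varsigma=\mu/(2\gamma^2)$. We show by backward induction that
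$$\tfrac\mu2I\preceq X_s\preceq(1+\varsigma)M_s\preceq(\gamma^2-\tfrac\mu2)I.$$
The lower bound holds because $X_s\succeq\hat Q_s$, and the case $s=T$ is immediate. For the upper bound, let $K=K_s^{1*}$. By (12),
$$M_s\succeq Q_s+K^\top K+(A_s+B_sK)^\top M_{s+1}(A_s+B_sK).$$
The gain $G_s^{\circ1}$ minimizes the estimated one-step regulator cost. Hence, for small $c_1$,
$$\begin{aligned}X_s&\preceq\hat Q_s+K^\top K+(1+\varsigma)(\hat A_s+\hat B_sK)^\top M_{s+1}(\hat A_s+\hat B_sK)\\&\preceq(1+\varsigma)M_s-\varsigma Q_s+C\xi I\preceq(1+\varsigma)M_s.\end{aligned}$$
It follows that $\frac\mu2I\preceq R_s\preceq\gamma^2I$, which bounds the silent gains.

The choice of $U_s$ gives the symmetric matrix inequality
$$G_s^{\circ2\top}X_{s+1}\hat F_s=-\gamma^{-1}R_s^{1/2}\big(U_s^\top X_{s+1}\hat F_sR_s^{-1/2}\big)R_s^{1/2}\preceq0 .$$
Also $G_s^{\circ2\top}X_{s+1}G_s^{\circ2}\preceq(1-\varsigma)R_s$. Therefore
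$$(\hat F_s+G_s^{\circ2})^\top X_{s+1}(\hat F_s+G_s^{\circ2})\preceq X_s-\varsigma R_s .$$
The true closed-loop matrix differs from $\hat F_s+G_s^{\circ2}$ by at most $C\xi$. Thus $F_s^\top X_{s+1}F_s\preceq X_s-\frac{\varsigma\mu}4I$, and products of silent closed-loop matrices decay geometrically.

Under silent gains, $\|S_k\|\le\xi$ for $k<T$. These stages contribute at most $C\xi$ in norm to the value matrix $P^\circ_s$. The terminal contribution lies between $0$ and $X_s+C\xi I$. So $-C\xi I\preceq P_s^\circ\preceq X_s+C\xi I$. One more step with the gain $(G_s^{\circ1};0)$ gives $(\mu-C\xi)I\preceq W_s\preceq X_s+C\xi I$, which proves (i).

In (ii), four bounded factors change only the constant in the geometric decay. This decay bounds the value matrices. By Young's convolution inequality, it also bounds the operator norm of the map from the initial state and the noises to the stacked trajectory $\mathbf x$. Hence $\|\operatorname{Cov}\mathbf x\|\le C$. For a centered Gaussian vector and a symmetric matrix $\mathbf S$,
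$$\operatorname{Var}(\mathbf x^\top\mathbf S\mathbf x)\le2\|\operatorname{Cov}\mathbf x\|^2\|\mathbf S\|_F^2. \tag{13}$$
Here $\mathbf S=\operatorname{diag}(S_s)$ satisfies $\|\mathbf S\|_F^2\le C+mT\xi^2\le C$. ∎

**Part (a).** By Lemma 6(ii), every observed cost has variance at most $C$. By (5), its mean is the polynomial being interpolated, plus a number that does not depend on the stencil point. Median-of-means estimates all these means within $c\eta$, with probability at least $1-\delta'$, from $C\eta^{-2}\log(1/\delta')$ rollouts. Interpolation is linear, and (8) is uniformly Lipschitz near the true values because $W\succeq\frac\mu2I$. This proves (a).

**Part (b).** Write $E_s=A_s-\hat A_s$, $\beta=B_{t-1}f$ and $\Gamma=[\,\beta\ \ I\,]$. Under (9),
$$F_s=\rho ee^\top+E_s\quad(s\le t-2),\qquad F_{t-1}=\Gamma a\,e^\top+E_{t-1}.$$
Let $\mathcal G$ consist of the stencil of $\mathbb R^{(p+m)\times m}$ and the two gains $G_\pm=(0;\pm\alpha I)$. For $G\in\mathcal G$ we have $\gamma^2\|G^2\|^2\le\mu/2$, so $0\preceq P(G)\preceq CI$.

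We call the rollout started at $0$ the *long* rollout, and the one started at $t-1$ the *short* rollout. We fix $\rho$ in Step 2 and choose $c_1$ last. Until $\rho$ is fixed, constants do not depend on it.

*Step 1: growth of the state.* In the long rollout put $\sigma_s=\|e^\top x_s\|_{L^2}$. Suppose that $\sigma_s\ge1$ and $\|x_s\|_{L^2}\le2\sqrt m\,\sigma_s$, as is the case for $s=0$. For $s\le t-2$,
$$x_{s+1}=\rho e(e^\top x_s)+E_sx_s+w_s,\qquad v_s=\rho e(e^\top x_s)-\hat A_sx_s .$$
Hence $\sigma_{s+1}$, $\|x_{s+1}\|_{L^2}$ and $\|v_s\|_{L^2}$ all lie between $(\rho-C')\sigma_s$ and $(\rho+C')\sigma_s$, for a constant $C'$. If $\rho\ge\max(3C',8)$, the two hypotheses pass to $s+1$.

Write $x=x_{t-1}$, $\zeta=e^\top x$ and $\sigma=\sigma_{t-1}$. We have shown that $\sigma\ge\underline\sigma:=(\rho/2)^{t-1}\ge t$.

*Step 2: the mean.* In the long rollout, the expected cost of the measured channel from time $t-1$ onwards is
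$$\mathbb E\Big[\|x\|_{Q_{t-1}}^2+a_0^2\zeta^2-\gamma^2\|\zeta a_1-\hat A_{t-1}x\|^2+\|\zeta\Gamma a+E_{t-1}x\|^2_{P(G)}\Big]+\sum_{s=t}^T\operatorname{Tr}(P_s\Sigma_w).$$
The last sum also occurs in the short rollout and cancels in $Y$. By (5) and Lemma 6, the other channel contributes to $\mathbb EY$ a number of size at most $Ct$ that does not depend on $(G,a)$. Therefore $\mathbb EY(G,a)=\sigma^2q_G(a)$, where $q_G$ is a quadratic polynomial. Its linear coefficients are bounded by $C$, and its quadratic part is $a^\top H(G)a$, with
$$H(G)=\operatorname{diag}(1,-\gamma^2I)+\Gamma^\top P(G)\Gamma .$$
Its constant term satisfies
$$\begin{aligned}\sigma^2q_G(0)={}&\sum_{s=0}^{t-2}\mathbb E\big[\|x_{s+1}\|^2_{Q_{s+1}}-\gamma^2\|v_s\|^2\big]-\gamma^2\mathbb E\|\hat A_{t-1}x\|^2+o_t\\&+\mathbb E\|E_{t-1}x\|^2_{P(G)}-\operatorname{Tr}\big(E_{t-1}^\top P(G)E_{t-1}\big),\end{aligned}$$
where $|o_t|\le Ct$. The first line does not depend on $G$. The second line is at most $C\eta_{t-1}^2\sigma^2$ in absolute value.

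We have $Q_{s+1}\preceq M_{s+1}\preceq(\gamma^2-\mu)I$. By Step 1, for large $\rho$ each summand is at most
$$\big[(\gamma^2-\mu)(\rho+C')^2-\gamma^2(\rho-C')^2\big]\sigma_s^2\le-\tfrac\mu2\sigma_{s+1}^2 .$$
Each summand is also at least $-4\gamma^2\sigma_{s+1}^2$, and $\sum_{s\le t-1}\sigma_s^2\le2\sigma^2$. Since $\sigma^2\ge t\rho^2/8$, a large $\rho$ gives $|o_t|\le\mu\sigma^2/8$.

Fix such a constant $\rho$, with $\rho\ge4\kappa$. For small $c_1$ we conclude that, for all $G\in\mathcal G$,
$$-C\le q_G(0)\le-\mu/4,\qquad|q_G(0)-q_0(0)|\le C\eta_{t-1}^2 .$$

*Step 3: the variance.* We claim that, for $\|a\|$ bounded by a constant,
$$\sqrt{\operatorname{Var}Y(G,a)}\le C\sigma^2\big(|q_G(a)|+1/\sigma\big). \tag{14}$$
Let $\Pi=I-ee^\top$. Consider any sequence $\mathbf h=(h_0,\dots,h_{t-1})$ with $h_{s+1}=F_sh_s+w_s$. Then
$$e^\top h_s=\rho^{-1}e^\top(h_{s+1}-E_sh_s-w_s),\qquad\Pi h_{s+1}=\Pi(E_sh_s+w_s).$$
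Taking Euclidean norms of the stacked sequences gives
$$\|\mathbf h\|\le|e^\top h_{t-1}|+\|\Pi h_0\|+\Big(\frac{1+\eta_0}\rho+\eta_0\Big)\|\mathbf h\|+\Big(1+\frac1\rho\Big)\|\mathbf w\| .$$
For $\eta_0\le1/4$, the coefficient of $\|\mathbf h\|$ on the right is below $1/2$. Thus
$$\|\mathbf h\|\le C\big(|e^\top h_{t-1}|+\|\Pi h_0\|+\|\mathbf w\|\big).$$
By Lemma 6(ii), applied from time $t-1$, this estimate remains valid when the sequence is continued to time $T$.

Apply the estimate to the noiseless trajectory started at $e$. It shows that the $e$-coordinate of this trajectory at time $t-1$ is nonzero. Rescale the trajectory so that this coordinate equals $1$, and call the result $\mathbf d$. Then $\|\mathbf d\|\le C$.

Now put $\mathbf r=\mathbf x-\zeta\mathbf d$. This sequence obeys the noisy recursion, with $e^\top r_{t-1}=0$ and $\Pi r_0=\Pi x_0$. It is therefore a linear image of $(x_0,\mathbf w)$ under a map of norm at most $C$. In particular, $\mathbf r$ is jointly Gaussian with $\zeta$, and $\|\operatorname{Cov}\mathbf r\|\le C$.

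The cost of the measured channel in the long rollout equals
$$\zeta^2\,\mathbf d^\top\mathbf S\mathbf d+2\zeta\,\mathbf d^\top\mathbf S\mathbf r+\mathbf r^\top\mathbf S\mathbf r,\qquad\text{where }\|\mathbf S\|\le C,\quad\|\mathbf S\|_F^2\le Ct.$$
The first term has standard deviation $\sqrt2\sigma^2|\mathbf d^\top\mathbf S\mathbf d|$. The second has $L^2$ norm at most $C\sigma$, by Cauchy–Schwarz and Gaussian fourth moments. The third has standard deviation at most $C\sqrt t$, by (13). The short rollout and the other channel have bounded variance, by Lemma 6.

It remains to compare the first term with $\mathbb EY$. Since $r_{t-1}$ is independent of $(w_s)_{s\ge t-1}$,
$$\mathbb E\,\mathbf r^\top\mathbf S\mathbf r=\sum_{s\le t-2}\mathbb E\,r_s^\top S_sr_s+\mathbb E\,r_{t-1}^\top P_{t-1}r_{t-1}+\sum_{s=t}^T\operatorname{Tr}(P_s\Sigma_w).$$
The last sum cancels in $\mathbb EY$, and the other terms have total size at most $Ct$. Hence $|\sigma^2\mathbf d^\top\mathbf S\mathbf d-\mathbb EY|\le C(\sigma+t)\le C\sigma$. This proves (14).

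*Step 4: bisection.* Let $G\in\mathcal G$ and $g=(1,g_1)$, with $g_1$ in the stencil of $\mathbb R^m$. Then $g^\top H(G)g\ge1-2\gamma^2\alpha^2\ge1/2$. By Step 2, the polynomial $s\mapsto q_G(sg)$ has two roots $s_+$ and $-s_-$, with $c\le s_\pm\le\bar s$ for a constant $\bar s$. For $s\ge0$ it has the sign of $s-s_+$, and its absolute value is at least $c|s-s_+|$.

To find $s_+$ within a small $\nu>0$, start from the interval $[0,\bar s]$. At each step, test the sign of $\mathbb EY(G,sg)$ at the midpoint $s$. Remove the right quarter of the interval if the answer is positive, and the left quarter otherwise.

Let $l$ be the current length. If $|s-s_+|\le l/4$, the root is retained whatever the answer. Otherwise $|q_G(sg)|\ge cl$. By (14) and Chebyshev's inequality, an average of $C(1+(\underline\sigma l)^{-2})$ copies of $Y$ then has the correct sign with probability at least $3/4$. A majority of $C\log(1/\delta'')$ such averages errs with probability at most $\delta''$.

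The length first falls to $\nu$ or below after $k\le C\log(1/\nu)$ steps. At the $j$-th step from the end, $l\ge\nu(4/3)^{j-1}$, and we take $\delta''=c\delta'/j^2$. The root $s_-$ is found in the same way, using $-g$. Summing over the steps and over the constantly many pairs $(G,g)$, all roots are found within $\nu$, with probability at least $1-\delta'$, from
$$C\big[k\log(k/\delta')+(\underline\sigma\nu)^{-2}\log(1/\delta')\big]$$
rollouts. All gains used are bounded by a constant $D$.

*Step 5: recovery of the parameters.* Put $\lambda_G=-1/q_G(0)$ and $\lambda=\lambda_0$. By Step 2, $c\le\lambda\le C$ and $|\lambda_G-\lambda|\le C\eta_{t-1}^2$. The formula for the product of the roots gives
$$\frac1{s_+s_-}=\lambda_G\,g^\top H(G)g . \tag{15}$$
Interpolating in $g_1$, we obtain every matrix $\lambda H(G)$, $G\in\mathcal G$, within $C(\nu+\eta_{t-1}^2)$.

Suppose that $t<T$, and index blocks by $0$ and $1$ according to $a=(a_0,a_1)$. Define
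$$\Delta=\lambda\big(H(G_+)+H(G_-)-2H(0)\big)=2\alpha^2\lambda\,\Gamma^\top(W_{t+1}-\gamma^2I)\Gamma .$$
By Lemma 6(i), $\|\Delta_{11}^{-1}\|\le C$. The unknown scale $\lambda$ is removed by the identities
$$\beta=\Delta_{11}^{-1}\Delta_{10},\qquad\lambda=(\lambda H(0))_{00}-\beta^\top(\lambda H(0))_{10},\qquad P(G)=\gamma^2I+\lambda^{-1}(\lambda H(G))_{11}. \tag{16}$$
Equations (7) and (8) then give $\Theta_t$.

All these maps are uniformly Lipschitz near the true values. The final error is therefore at most $C_2(\nu+\eta_{t-1}^2)$, for a constant $C_2\ge1$. Take $\nu=\eta_t/(2C_2)$ and $c_1\le1/(2C_2\kappa)$. The error is then at most $\eta_t$.

If $t=T$, use $\hat B_{T-1}f$ in place of $\beta$ in the last two identities of (16). This gives $Q_T=P(0)$ within $C\eta_{T-1}\le C_1\eta_T$.

Finally, $k\le C\ell_t$, and $\underline\sigma\ge(2\kappa)^{t-1}$ implies $(\underline\sigma\nu)^{-2}\le C4^{-t}\eta_0^{-2}$. This gives the stated number of rollouts. ∎

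## Proof of Theorem 4

Take $C_1\ge1$ and $c_2\le\min\{c_1,\,c_0/C_1,\,1/(C_0C_1)\}$. Give each measurement in Step 2 of the algorithm failure probability $\delta/(4T)$. Give each measurement of stage $t$ in Steps 3 and 4 failure probability $\delta/(8(t+1)^2)$. These probabilities sum to less than $\delta$.

Each measurement uses fresh rollouts. Conditionally on the success of the earlier measurements, it satisfies the hypotheses of Theorem 3. Hence, with probability at least $1-\delta$, every final estimate $\hat\Theta_t$ is $C_1\eta_0\kappa^{-t}$-accurate. Theorem 2, with $\eta=C_1\eta_0$, gives both conclusions.

Step 2 uses at most $CT^2\log(T/\delta)$ rollouts, and Step 3 at most $C\epsilon^{-2}\log(1/\delta)$. Put $\ell=1+\log(1/\epsilon)$, so that $\ell_t\le C(T+\ell)$. Step 4 uses at most
$$CT(T+\ell)\log\frac{T+\ell}\delta+C\epsilon^{-2}\sum_{t\ge2}4^{-t}\log\frac{t+1}\delta$$
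rollouts. The second term is at most $C\epsilon^{-2}\log(1/\delta)$. If $\ell\le T$, the first term is at most $CT^2\log(T/\delta)$. If $\ell>T$, it is at most $C\ell^2\log(\ell/\delta)\le C\epsilon^{-2}\log(1/\delta)$. ∎

## Proof of Theorem 5

Put $b=7/8$ and $h=1/2000$, so that $h>2\epsilon$. The inverse of $\varphi$ is $g(s)=16s/(1+16s)$. It satisfies $g(7/16)=b$ and
$$\tfrac15\le g'(s)\le\tfrac13,\qquad g''(s)\le-\tfrac12\qquad\text{for }|s-\tfrac7{16}|\le40h. \tag{17}$$
Every model below has $|M_t-b|\le20h$ and $\theta_t\ge0.4$ for $t\ge1$, and belongs to $\mathcal M_T(1,\mu)$.

**Parts (a) and (c).** We compare the reference model with one in which a single matrix $A_s$ is changed by a matrix $E$. Reveal all trajectories to the learner. The cost is the same function of the trajectory and the gains in both models, and the noise of $y^1$ has covariance at least $I/2$. By the chain rule, the divergence between the two laws of the interaction satisfies
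$$\mathrm{KL}\le\mathbb E\sum_{\text{rollouts with }\tau\le s}\|Ey^1_s\|^2,$$
where the expectation is under the reference model.

The inequality of Bretagnolle and Huber (1979) states that the two error probabilities of any test sum to at least $\frac12\exp(-\mathrm{KL})$. If the two gains $K_0^{1*}$ differ by more than $2\epsilon$, it follows that $\mathrm{KL}\ge\log(1/(4\delta))$.

For (a), replace $A_0$ by $(1+3\epsilon)ee^\top$. The gain changes by $21\epsilon/8$, and $\mathrm{KL}\le9\epsilon^2n$.

For (c), put $M_1=b+h$ and $M_{t+1}=g(M_t-7/16)$ for $t\le T-2$. By (17), $0\le M_{T-1}-b\le3^{2-T}h$. Replace $A_{T-1}$ by $aI$, where $a>0$ solves $7/16+7a^2=M_{T-1}$. The new model has Riccati solution $(M_1,\dots,M_{T-1},b)$, so its gain differs from the reference gain by $h$. Moreover $0\le a-1/4\le\frac27(M_{T-1}-b)\le3^{-T}$, which proves (c).

**Part (b).** We construct two sets of models that the learner must distinguish. We show that a convex set containing much more of the first than of the second meets the first in a tiny volume. We then reduce the learner to a partition into few convex sets.

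*Step 1: two sets of models.* Let $\mathcal B\subset\mathbb R^T$ be the cube with center $\theta^\circ$ and half-width $20h$. For $|x-b|\le20h$ and $\theta\in\mathcal B$, define
$$\chi_1=x,\qquad\chi_{t+1}=g(\chi_t-\theta_t),\qquad\Psi(x,\theta)=\chi_T(x,\theta)-\theta_T .$$
By (17), $|\chi_t-b|\le20h$ for all $t$, and $0<\partial_x\Psi\le3^{1-T}$. Since $g$ is increasing and concave, $\Psi$ is jointly concave. If $\Psi(x,\theta)=0$, then $(\chi_t)$ solves (11) and $M_1=x$.

The map $(M_1,\dots,M_T)\mapsto\theta$ given by (11) is injective and has Jacobian determinant $1$. Let $\mathcal U_+$ and $\mathcal U_-$ be the images of the following boxes, where $2\le t\le T$:
$$\begin{aligned}\mathcal U_+:&\quad M_1\in[b+h,\,b+2h],&&|M_t-b|\le h;\\ \mathcal U_-:&\quad M_1\in[b-h,\,b],&&|M_t-b|\le h(1+3^{2-t}+1/T).\end{aligned}$$
On these boxes $|M_t-b|\le3h$ and $\varphi'\le5$, so both sets lie in $\mathcal B$. On both sets $\Psi(M_1,\theta)=0$. Writing $|\cdot|$ for volume,
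$$|\mathcal U_+|\le|\mathcal U_-|\le\exp(5/2)\,|\mathcal U_+|\le13|\mathcal U_+|,\qquad|\mathcal B|=2\cdot20^T|\mathcal U_+|. \tag{18}$$
By (11), the learner yields a test between $\mathcal U_+$ and $\mathcal U_-$ with error probability at most $\delta$ on every model.

*Step 2: convex sets.*

**Lemma 7.** *For all sufficiently large $T$, every convex set $\mathcal C\subset\mathcal B$ satisfies*
$$|\mathcal C\cap\mathcal U_+|\le2|\mathcal C\cap\mathcal U_-|+\exp(-T^2/20)\,|\mathcal U_+| .$$

*Proof.* Put $\Lambda=60hT3^{1-T}$ and $s_0=1/(20T)$.

*Case 1: some $w\in\mathcal C$ has $\Psi(b-h,w)\ge\Lambda$.* Consider a ray from $w$. Suppose that it contains a point $\theta\in\mathcal C\cap\mathcal U_+$ at distance $r_1$, with Riccati solution $M$.

For $x\in[b-h,M_1]$, the function $\Psi(x,\cdot)$ is concave on the ray, positive at $w$, and nonpositive at $\theta$. It therefore has a unique zero, at a distance $r(x)\le r_1$. The function $r$ is increasing. It is also concave, because $\{\Psi\ge0\}$ is convex. Since $M_1-(b+h)\le h$,
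$$0\le r_1-r(b+h)\le r(b)-r(b-h).$$
We also have $\Psi(b-h,\theta)\ge-3h\,3^{1-T}=-s_0\Lambda$. Concavity gives $\Psi(b-h,(1-s_0)\theta+s_0w)>0$, and so $r(b-h)\ge(1-s_0)r_1$.

Let $\theta'$ be a point of the ray at a distance in $[r(b-h),r(b)]$. It lies in $\mathcal C$, and $\Psi(x',\theta')=0$ for some $x'\in[b-h,b]$. Moreover $\|\theta'-\theta\|_\infty\le40hs_0=2h/T$. Its Riccati solution $M'$ therefore satisfies
$$|M'_1-M_1|\le3h,\qquad|M'_{t+1}-M_{t+1}|\le\tfrac13\big(|M'_t-M_t|+2h/T\big).$$
Hence $|M_t'-M_t|\le h(3^{2-t}+1/T)$, which shows that $\theta'\in\mathcal U_-$.

Thus the ray meets $\mathcal C\cap\mathcal U_+$ in a set of length at most $r(b)-r(b-h)$, at distances at most $r(b-h)/(1-s_0)$. It meets $\mathcal C\cap\mathcal U_-$ in at least the whole interval $[r(b-h),r(b)]$. Integrating in polar coordinates about $w$ gives
$$|\mathcal C\cap\mathcal U_+|\le(1-s_0)^{-(T-1)}|\mathcal C\cap\mathcal U_-|\le2|\mathcal C\cap\mathcal U_-| .$$

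*Case 2: $\Psi(b-h,\cdot)<\Lambda$ on $\mathcal C$.* Take $\theta,\theta'\in\mathcal C\cap\mathcal U_+$, with Riccati solutions $M,M'$. Put
$$w=\frac{\theta+\theta'}2,\qquad x=\frac{M_1+M_1'}2,\qquad D_t=\chi_t(x,w)-\frac{M_t+M_t'}2 .$$
By (17), $g(\frac{s+s'}2)-\frac{g(s)+g(s')}2\ge\frac1{16}(s-s')^2\ge\frac12(g(s)-g(s'))^2$. Starting from $D_1=0$, induction gives
$$D_{t+1}\ge\tfrac15D_t+\tfrac12(M_{t+1}-M'_{t+1})^2\ge0 .$$
On the other hand, $D_T=\Psi(x,w)\le\Lambda+3h\,3^{1-T}\le T3^{-T}/2$. Consequently, for $t\ge T/2$,
$$(M_t-M_t')^2\le T\,5^{T-t}3^{-T}\le T(3/4)^T .$$
In the coordinates $M$, the set $\mathcal C\cap\mathcal U_+$ thus has width at most $\sqrt T(3/4)^{T/2}$ in at least $T/2$ coordinates. For large $T$ this width is at most $2h\exp(-T/10)$. Hence $|\mathcal C\cap\mathcal U_+|\le\exp(-T^2/20)|\mathcal U_+|$. ∎

*Step 3: rounding the observations.* Let $d=2m(T+1)$, and suppose that $n<T^2/(240\log d)$.

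The trajectory in a rollout is a linear function of a standard Gaussian vector $\omega\in\mathbb R^d$, some of whose coordinates may be unused. This function does not depend on $\theta$. The observed cost is therefore $\|\omega\|^2\ell(\theta)$, where $\ell$ is an affine function determined by the learner's choices and by $\omega/\|\omega\|$. The factor $\|\omega\|^2$ is chi-squared with $d$ degrees of freedom and is independent of $\ell$.

Let $\ell^*=\max_{\mathcal B}|\ell|$. Define a *rounded* experiment by modifying $\ell(\theta)$ as follows.

- If $|\ell(\theta)|\le\exp(-T^2)\ell^*$, replace it by $0$. When $\ell^*>0$, call this event a *flag*.
- Otherwise keep its sign, and round its absolute value up to the nearest $\ell^*\exp(-j/d^3)$, with $j$ a nonnegative integer.

The rounded function takes at most $2T^2d^3+1\le d^6$ values, and each of its level sets is convex.

Fix the learner's random seed and all the Gaussian vectors. As a function of $\theta$, the rounded interaction is then a decision tree of depth $n$. It has at most $d^{6n}\le\exp(T^2/40)$ leaves, and at most that many internal nodes. Its leaves partition $\mathcal B$ into convex sets.

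Suppose that a flag is possible at some node. Then $\ell$ varies by at least $\ell^*/2$ on $\mathcal B$, and hence by at least $\ell^*/(2T)$ along some coordinate. The flagged set thus occupies a fraction at most $4T\exp(-T^2)$ of $\mathcal B$. By (18), if $\theta$ is uniform on $\mathcal U_+$ or on $\mathcal U_-$, the probability of any flag is at most
$$\exp(T^2/40)\cdot4T\exp(-T^2)\cdot2\cdot20^T=o(1).$$

In the absence of a flag, rounding rescales a chi-squared variable by $\exp(u)$ with $0\le u\le d^{-3}$. The divergence between the two laws is $\frac d2(\exp(-u)-1+u)\le du^2/4$. By Pinsker's inequality, their total variation distance is at most $d^{-5/2}$.

Couple the true and rounded interactions one rollout at a time. Apart from flags, they disagree with probability at most $nd^{-5/2}\le T^{-1/2}$. The rounded test therefore has error probability at most $\delta+o(1)$ under each of the two uniform distributions. Here $o(1)$ depends only on $T$.

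*Step 4: conclusion.* Sum Lemma 7 over the leaves at which the test answers $\mathcal U_+$. Divide by $|\mathcal U_+|$, use (18), and average over the fixed randomness. This gives
$$1-\delta-o(1)\le26\big(\delta+o(1)\big)+\exp(-T^2/40).$$
Since $27\delta\le9/10$, this inequality is false for all $T$ above an absolute constant. This proves (b). ∎
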